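# Task-Robust Pre-Training at an Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-robust pre-training minimizes the worst risk over a family of mixtures of $T$ upstream tasks. Its natural unit of cost is a *pass*, which returns all task losses and one weighted gradient. For smooth, strongly convex losses with condition number $\kappa$, a fixed mixture can be trained in $\tilde O(\sqrt\kappa)$ passes. The known high-accuracy methods for the minimax problem need order $T\sqrt\kappa$. We prove that $\tilde O(T+\sqrt\kappa)$ passes suffice. More generally, for every convex family of mixtures spanning an $r$-dimensional space, the optimal number of passes is $r+\sqrt\kappa$ up to logarithmic factors. Our algorithm is accelerated gradient descent with a new rule for the task weights. It is deterministic, converges linearly, and stores only a constant number of model-sized vectors. Its rate involves no Lipschitz constant of the losses and no nondegeneracy condition. The same additive bound holds for convex programs with $T$ smooth nonlinear constraints.

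## 1 Introduction

A foundation model is pre-trained on several tasks at once, before anyone knows which of them will matter downstream. Wang et al. [1] therefore propose to minimize the largest upstream risk. When downstream tasks are mixtures of upstream ones, this also minimizes the worst initial downstream risk, which controls their bound on downstream sample complexity.

The objective is useful only if it costs about as much as ordinary training. When tasks share an encoder, one forward computation gives all $T$ losses, but one backward computation gives only a single weighted sum of their gradients. We call this pair of computations a *pass*. Separate task gradients cost $T$ passes and $T$ model-sized arrays. The softmax weighted gradient descent of [1] uses one weighted gradient per step, but its guarantee is $O(\epsilon^{-2})$ steps for excess risk $\epsilon$.

For smooth, strongly convex tasks, the existing faster methods fall into two groups. Smoothing and primal–dual methods [2, 3] need a number of passes polynomial in $1/\epsilon$. High-accuracy methods either compute every task gradient in each of $\tilde O(\sqrt\kappa)$ iterations [4, §2.3], or search over the weights by cutting planes and retrain for each candidate [5]. Both approaches multiply the cost of ordinary training by at least order $T$.

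This paper shows that the two costs add. Up to logarithms, finding the minimax model costs as much as training on the optimal mixture with that mixture known in advance, plus $T$ passes.

The method learns the Gram matrix of the task gradients, which predicts how the losses respond to a change of weights. This matrix varies during training, and recomputing it at every step would restore the product $T\sqrt\kappa$. The key observation is that convexity pays for its variation. Whenever the gradients of the weighted tasks differ from their values at the solution, the optimizer makes extra progress in proportion to the squared difference.

Our contributions are (i) a reweighting algorithm with a global linear rate and additive cost; (ii) a lower bound, matching up to logarithms, for every downstream family and all randomized algorithms; and (iii) additive bounds for nonlinear constraints and for losses that are not strongly convex.

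## 2 Setup and Methodology

Let $f_t:\mathbb R^d\to\mathbb R$ be the risk of task $t$. Write $f=(f_1,\dots,f_T)$, and let $J(\theta)\in\mathbb R^{T\times d}$ be its Jacobian. The downstream family is a known nonempty closed convex subset $\Lambda$ of the probability simplex $\Delta_T$. We also allow a known continuous convex penalty $\rho:\Lambda\to\mathbb R$. The goal is to minimize

$$
F(\theta)=\max_{\lambda\in\Lambda}\mathcal L(\theta,\lambda),\qquad 
\mathcal L(\theta,\lambda)=\langle\lambda,f(\theta)\rangle-\rho(\lambda). \tag{1}
$$

The objective of [1] is the case $\Lambda=\Delta_T$, $\rho=0$. Other choices give the softmax objective at any temperature, conditional value at risk, and divergence-based robust objectives.

Put $S=\operatorname{span}\Lambda$ and $r=\dim S\le T$. The rank $r$ can be much smaller than $T$. For example, if each training example is a task and downstream weights are affine in $k$ features, then $r\le k+1$.

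**Assumption 2.1.** Each $f_t$ is convex and $L$-smooth. The function $\mathcal L$ has a saddle point $(\theta^*,\lambda^*)$ such that $\langle\lambda^*,f\rangle$ is $\mu$-strongly convex. We are given $L$, $\mu$, a point $\theta_0$, and a radius $R\ge\|\theta_0-\theta^*\|$.

We write $\kappa=L/\mu$. By the minimax theorem, the saddle-point condition holds whenever every task is $\mu$-strongly convex, as in [1, §5].

A **pass** at $(\theta,w)\in\mathbb R^d\times\Delta_T$ returns $f(\theta)$ and $J(\theta)^\top w$. Two passes give $J(\theta)^\top v$ for any signed vector $v$. Products on the other side are available to any prescribed accuracy from one extra pass, because

$$
\Big\|\frac{f(\theta+hu)-f(\theta)}h-J(\theta)u\Big\|_\infty\le\frac{Lh}{2}\|u\|^2\qquad(h>0). \tag{2}
$$

As usual in oracle complexity, arithmetic is exact and computations that do not access the tasks are not counted.

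All matrices acting on weights below are symmetric operators on $S$, and $\|v\|_M^2=\langle v,Mv\rangle$. The *Gram matrix* $B(\theta)$ is defined by $\|v\|_{B(\theta)}=\|J(\theta)^\top v\|$ for $v\in S$.

## 3 Algorithm

The algorithm runs in stages, each of which halves the bound $R$. To describe a stage, replace $f$ by $f(R\,\cdot)/(LR^2)$ and $\rho$ by $\rho/(LR^2)$. Then $R=L=1$ and $\mu=1/\kappa$. Set

$$
n=2^{16}T\kappa,\qquad \ell=\log n,\qquad \gamma=n^{-6}.
$$

First apply $J(\theta_0)^\top$, and then (2), to an orthonormal basis of $S$. In $O(r)$ passes this gives a symmetric estimate of $B(\theta_0)$ with operator-norm error at most $1/2$. Adding $\frac32I$ gives a matrix $G$ with

$$
B(\theta_0)+I\preceq G\preceq B(\theta_0)+2I .
$$

The weights of this stage are confined to $\Lambda_0=\{w\in\Lambda:\|w\|_G\le2\}$.

Let $\psi$ be a self-concordant barrier with parameter $r$ for $P=\{w\in S:w_t\ge-\gamma\ \text{for all }t\}$. Such a barrier exists for every $r$-dimensional closed convex set containing no line [6]. For $\Lambda=\Delta_T$, take $\psi(w)=-\sum_t\log(w_t+\gamma)$. Define

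$$
\Omega(w)=\tfrac12\|w\|_G^2+\sum_t(w_t+\gamma)\log(w_t+\gamma)+\tfrac1r\psi(w),
$$

and let $D(p,w)=\Omega(p)-\Omega(w)-\langle\nabla\Omega(w),p-w\rangle$.

The weights are chosen by *trials*. A trial looks for weights that respond to the losses predicted after the gradient step. It uses an estimate $H$ of the Gram matrix as a preconditioner.

> **Algorithm 1: Trial with step size $a$**
>
> **Input:** points $y,z$, weights $w\in\Lambda_0$, and $H\succ0$.
>
> Put $J=J(y)$, $\hat f(u)=f(y)+J(u-y)$, $W=\nabla^2\Omega(w)$, $N=W+a^2H$, and
> $$\mathcal C=\{p\in\Lambda_0:D(p,w)\le1/(40r)\}.$$
> Starting from $p_0=w$, for $i=0,1,\dots$:
>
> 1. Use two passes to obtain $c_i$ with $\|c_i-\hat f(z-aJ^\top p_i)\|_\infty\le n^{-10}$.
> 2. Compute
> $$p_{i+1}=\arg\min_{p\in\mathcal C}\Big\{D(p,w)+a\rho(p)-a\langle c_i,p\rangle+\tfrac{a^2}2\|p-p_i\|_H^2\Big\},\tag{3}$$
> and put $s_i=p_{i+1}-p_i$.
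> 3. If $\|s_i\|_N\le n^{-8}$, **succeed**. Return $p=p_{i+1}$ and a Lagrange multiplier $\xi\ge0$ of the constraint $D(p,w)\le1/(40r)$ in (3).
> 4. Otherwise, if $i\ge1$ and $\|s_i\|_N>\frac12\|s_{i-1}\|_N$, **fail**.

The multiplier exists because $w$ satisfies the constraint strictly. We show below that a failed trial supplies a *witness*, meaning a vector $v\in S$ with

$$
\|v\|_H\le1,\qquad \|v\|_W\le a,\qquad \big|\,\|J^\top v\|^2-\|v\|_H^2\,\big|>\tfrac18. \tag{4}
$$

> **Algorithm 2: One stage of Gram weighted accelerated descent**
>
> Initialize $\theta=z=\theta_0$, $A=0$, $w=\arg\min_{\Lambda_0}\Omega$, and $H=nG$.
>
> While $A<72\kappa\ell$:
>
> 1. Let $\bar a>0$ solve $\ell\bar a^2=A+\bar a$. Put $y=(A\theta+\bar az)/(A+\bar a)$.
> 2. Run trials with $a=\bar a,\bar a/2,\dots$ until one succeeds and returns $(p,\xi)$. Put $b=a/(1+\xi)$ and $g=J(y)^\top p$.
> 3. If $\xi=0$ and $a<\bar a$, take the witness $v$ of the failed trial with step size $2a$. Let $\sigma$ be the sign of $\|J(y)^\top v\|^2-\|v\|_H^2$, and update
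> $$H^{-1}\gets H^{-1}-\tfrac{\sigma}{32}vv^\top.$$
> Then lower to $n$ every eigenvalue of $G^{-1/2}HG^{-1/2}$ that exceeds $n$.
> 4. Update simultaneously
> $$\theta\gets\frac{A\theta+b(z-ag)}{A+b},\qquad z\gets z-bg,\qquad w\gets p,\qquad A\gets A+b.$$
>
> Return $\theta$.

Since $\|v\|_H\le1$, step 3 preserves $0\prec H\preceq nG$.

**Theorem 3.1.** *Under Assumption 2.1, for every $\epsilon\in(0,\frac12]$, running $\lceil\log_2(1/\epsilon)\rceil$ stages returns $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\epsilon R$. The number of passes is*

$$
O\Big(\big(r+\sqrt\kappa\big)\,\log^3(2T\kappa)\,\log\frac1\epsilon\Big),
$$

*with an absolute constant. The algorithm is deterministic and stores $O(1)$ vectors in $\mathbb R^d$. Its remaining state has size independent of $d$.*

Both terms are necessary, for each downstream family separately.

**Theorem 3.2.** *Fix $\Lambda$, $\rho$ and $\kappa\ge1$. Suppose $m=\max\{r-1,\lfloor\sqrt\kappa/200\rfloor\}\ge2$ and $0<\epsilon\le1/(2500m^2)$. Suppose a randomized algorithm uses at most $Q$ passes and achieves $\|\hat\theta-\theta^*\|\le\epsilon R$ with probability at least $2/3$ on every instance satisfying Assumption 2.1 with $L/\mu=\kappa$. Then $Q\ge(m-1)/2$.*

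The upper bound extends to unbounded weights and to tasks with unequal smoothness.

**Corollary 3.3.** *Let $\Lambda\subseteq\mathbb R_+^T$ be closed and convex, and let each $f_t$ be convex and $L_t$-smooth with known $L_t>0$. Suppose $\mathcal L$ has a saddle point such that $\sum_t\lambda_t^*L_t\le L$ and $\langle\lambda^*,f\rangle$ is $\mu$-strongly convex. Then the guarantee of Theorem 3.1 holds with $r=\dim\Lambda+1$ and $\kappa=L/\mu$.*

Take $\Lambda=\{1\}\times\mathbb R_+^{T-1}$ and $\rho=0$. The program $\min\{f_1:f_2,\dots,f_T\le0\}$ is then solved to high accuracy with $\tilde O(T+\sqrt\kappa)$ evaluations of the function values and the Lagrangian gradient.

**Corollary 3.4.** *In (1), suppose only that the tasks are convex and $L$-smooth and that $F$ has a minimizer within distance $R$ of $\theta_0$. Then $\tilde O\big(r+\sqrt{LR^2/\epsilon}\big)$ passes suffice for $F(\hat\theta)-\min F\le\epsilon$. The quantity $G_0=\max_t\|\nabla f_t(\theta_0)\|$ enters only through a logarithm.*

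**Remark 3.5.** Under Assumption 2.1, $F$ is $(G_0+2LR)$-Lipschitz on the ball of radius $2R$ about $\theta_0$. Thus Theorem 3.1 also gives linear convergence of the worst-case risk.

## 4 Explanation

We now explain why the costs add. Fix a normalized stage and put

$$
\phi(\theta)=\mathcal L(\theta,\lambda^*)-F(\theta^*)\ \ge\ \frac{\|\theta-\theta^*\|^2}{2\kappa}.
$$

Optimization progress is measured by

$$
V=A\phi(\theta)+\tfrac12\|z-\theta^*\|^2+D(\lambda^*,w).
$$

The first fact is that every iteration is cheap. A trial either converges geometrically or exposes an error in $H$.

**Proposition 4.1.** *An iteration that begins with $V\le9\ell$ uses $O(\ell^2)$ passes. Each of its failed trials supplies a witness (4) with $O(1)$ further passes.*

For an iteration with accepted weights $p$, define the *gradient discrepancy*

$$
E=\sum_tp_t\|\nabla f_t(y)-\nabla f_t(\theta^*)\|^2 .
$$

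It measures how misleading the current Gram matrix can be as a proxy for $B(\theta^*)$. It also appears as extra progress.

**Proposition 4.2.** *We have $V\le9\ell$ throughout the stage, and each iteration satisfies*

$$
V^+\le V-D(p,w)-\tfrac b2E+b/n^2, \tag{5}
$$

*where $V^+$ is the value after the iteration. Summed over the iterations,*

$$
\sum\big(D(p,w)+\tfrac b2E\big)\le9\ell. \tag{6}
$$

Learning progress is measured against the fixed matrix $H_*=B(\theta^*)+\gamma G$, by

$$
\Psi(H)=\operatorname{tr}(H^{-1}H_*)-\log\det(H^{-1}H_*)-r\ \ge0 .
$$

**Proposition 4.3.** *Initially $\Psi\le7r\ell$. Each update in step 3 of Algorithm 2 satisfies*

$$
\Psi^+\le\Psi-2^{-11}+160\sqrt\kappa\,bE .
$$

Learning a fixed Gram matrix would therefore take $O(r\ell)$ updates. By (6), all variation of the true matrix adds only $O(\sqrt\kappa\,\ell)$ more.

The three terms of $\Omega$ have separate roles. The quadratic term removes the dependence on the size of the gradients. The entropy converts errors in the Gram matrix into the weighted sum $E$. The barrier keeps each shifted weight $w_t+\gamma$ stable within an iteration, so the accepted step pays for the tasks involved in the rejected one.

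## 5 Conclusion

For smooth convex tasks, robustness to a downstream family costs an additive number of passes, equal to the dimension of the family up to logarithms. A reweighting rule attains this cost without storing separate task gradients. Whether the term $r$ must be paid again for each digit of accuracy remains open.

---

# Supplementary Materials

## A Related Work

**Minimax and constrained optimization.** Nesterov's minimax scheme [4] uses $O(\sqrt\kappa\log(1/\epsilon))$ full Jacobians. Zhang and Lan [3] obtain optimal Jacobian counts for constrained problems in terms of the smoothness of the Lagrangian. Their matrix–vector counts are polynomial in $1/\epsilon$. Xu [5] nearly matches unconstrained rates for $O(1)$ constraints, and Corollary 3.3 extends this to $O(\sqrt\kappa)$ constraints. If the tasks differ only by affine functions, an additive bound is elementary, since the differences can be computed once. We know of no earlier additive bound for general nonlinear tasks.

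**Matrix–vector complexity.** Karmarkar, O'Carroll and Sidford [7] solve bilinear games with $\tilde O(\epsilon^{-2/3})$ products, matching the deterministic lower bound of [8] up to logarithms. Randomized lower bounds are given in [9]. We borrow from [7] the principle that each query either advances the optimization or improves a matrix model. Their matrix is fixed, whereas ours changes with the iterate. Our lower bound adapts the Gaussian conditioning argument of [10], where essentially its $\sqrt\kappa$ term already appears.

**Learned preconditioners.** Jiang and Mokhtari [11] learn a matrix from rejected line-search steps and compare it with the Jacobian at the solution. Their matrix acts on the whole variable space, while ours acts only on task weights. The potential $\Psi$ comes from [12]. Quasi-Newton methods that avoid full constraint Jacobians appear in [13]. Stabilizing entropy with a small barrier is an idea from bandit learning [14], and the damping in step 4 is related to [15].

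## B Proofs

### B.1 Preliminary estimates

We work in a normalized stage, so $\ell>11$. We use the following standard facts about a self-concordant barrier with parameter $r$ [4, §§4.1–4.2]. Let $w,p$ be interior points of $P$ and put $\tau=\|p-w\|_{\nabla^2\psi(w)}$.

- **(B1)** If $\|v\|_{\nabla^2\psi(w)}\le1$, then $w+v\in P$.
- **(B2)** $\psi(p)-\psi(w)-\langle\nabla\psi(w),p-w\rangle\ge\tau-\log(1+\tau)$.
- **(B3)** If $\tau<1$, then $\nabla^2\psi(p)\succeq(1-\tau)^2\nabla^2\psi(w)$.
- **(B4)** $\langle\nabla\psi(w),p'-w\rangle\le r$ for every $p'\in P$.

**Localization.** Smoothness and $G\succeq B(\theta_0)+I$ give, for $v\in S$ and any $\theta'$,

$$
\|J(\theta')^\top v\|\le\|J(\theta_0)^\top v\|+\|\theta'-\theta_0\|\|v\|_1
\le(1+\sqrt T\|\theta'-\theta_0\|)\|v\|_G. \tag{7}
$$

Since $J(\theta^*)^\top\lambda^*=0$, we have $\|J(\theta_0)^\top\lambda^*\|\le1$. Hence $\|\lambda^*\|_G^2\le3$ and $\lambda^*\in\Lambda_0$.

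**Initial potential.** On $\Lambda_0$, the quadratic term of $\Omega$ varies by at most $2$. The entropy term varies by at most $(1+T\gamma)\log T\le2\ell$. For $p,w\in\Lambda$, the point $p+\gamma(p-w)$ lies in $P$. Applying (B4) with this point and integrating from $w$ to $p$ gives

$$
\psi(p)-\psi(w)\le r\log(1+1/\gamma)\le r(6\ell+1).
$$

The initial $w$ minimizes $\Omega$ on $\Lambda_0$, so $D(\lambda^*,w)\le\Omega(\lambda^*)-\Omega(w)$. The initial potential therefore satisfies

$$
V_0\le8\ell+4. \tag{8}
$$

**Stability.** Let $p\in\mathcal C$. By (B2), $\tau-\log(1+\tau)\le1/40$, so $\tau\le1/4$. Applying (B1) in both directions gives $|p_t-w_t|\le(w_t+\gamma)/4$. Together with (B3), this yields

$$
w_t+\gamma\le2(p_t+\gamma),\qquad \nabla^2\Omega(p)\succeq W/2. \tag{9}
$$

Also, for $v\in S$,

$$
\|v\|_W^2\ge\|v\|_G^2+\sum_t\frac{v_t^2}{w_t+\gamma}\ge\|v\|_G^2+\tfrac12\|v\|_1^2. \tag{10}
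$$

**Size of the iterates.** While $A<72\kappa\ell$, the equation for $\bar a$ gives

$$
1/\ell\le\bar a\le1/\ell+\sqrt{A/\ell}\le10\sqrt\kappa\le n. \tag{11}
$$

In particular, $A\le n^2$ throughout the stage. If an iteration begins with $V\le9\ell$, then

$$
\|y-\theta^*\|^2\le\frac{A\|\theta-\theta^*\|^2}{A+\bar a}+\|z-\theta^*\|^2\le18\kappa\ell^2+18\ell.
$$

So $\|y-\theta^*\|$ and $\|y-\theta_0\|$ are at most $n$. Write $B=B(y)$. By (7), $0\preceq B\preceq n^4G$. Since $0\prec H\preceq nG$,

$$
|\langle v,(B-H)v'\rangle|\le n^4\|v\|_G\|v'\|_G\qquad(v,v'\in S). \tag{12}
$$

### B.2 Proof of Proposition 4.1

Suppose a trial fails in round $i$. By (9), the objective in (3) is $\frac12$-strongly convex on $\mathcal C$ in the norm $\|\cdot\|_N$. Up to a constant, the objective of round $i$ minus that of round $i-1$ is

$$
\langle-a(c_i-c_{i-1})-a^2Hs_{i-1},\,p\rangle
=\langle a^2(B-H)s_{i-1}+e,\,p\rangle,\qquad\|e\|_\infty\le2an^{-10}.
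$$

The two minimizers are $p_{i+1}$ and $p_i$. Adding their strong convexity inequalities gives

$$
\tfrac12\|s_i\|_N^2\le a^2|\langle s_i,(B-H)s_{i-1}\rangle|+2an^{-10}\|s_i\|_1 .
$$

By (10) and (11), the last term is at most $3n^{-9}\|s_i\|_N$. This is at most $\frac14\|s_i\|_N^2$, because $\|s_i\|_N>n^{-8}$. The failure condition now gives

$$
a^2|\langle s_i,(B-H)s_{i-1}\rangle|\ge\tfrac14\|s_i\|_N^2>\tfrac18\|s_i\|_N\|s_{i-1}\|_N .
$$

Let $v_\pm=s_i/\|s_i\|_N\pm s_{i-1}/\|s_{i-1}\|_N$, so that $\|v_+\|_N^2+\|v_-\|_N^2=4$. By polarization, one of these vectors satisfies

$$
a^2|\langle v,(B-H)v\rangle|>\tfrac18\|v\|_N^2. \tag{13}
$$

Computing $J^\top v_\pm$ identifies it in $O(1)$ passes. Rescaling it to $\|v\|_N=a$ gives (4).

By (10) and (12), inequality (13) is impossible when $a\le n^{-3}$. Hence there are $O(\ell)$ trials. In each trial, (9) gives $\|s_0\|_W^2\le4D(p_1,w)\le1$. Since $H\preceq nW$, we get $\|s_0\|_N^2\le1+n^3$. This norm at least halves in each subsequent round that does not end the trial. So a trial has $O(\ell)$ rounds of two passes each. ∎

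### B.3 Proof of Proposition 4.2

Consider an iteration that begins with $V\le9\ell$. Let $i$ be the last round of its successful trial, and put $u=z-ag$. Define

$$
\hat{\mathcal L}(x,\lambda)=\langle\lambda,\hat f(x)\rangle-\rho(\lambda)-F(\theta^*).
$$

We prove four inequalities whose sum is (5).

**The weight update.** The point $p$ minimizes over $\Lambda_0$ the objective (3) with $D$ replaced by $(1+\xi)D$. Its optimality condition, tested at $\lambda^*$, gives

$$
\begin{aligned}
b\big[\langle c_i-aHs_i,\lambda^*-p\rangle-\rho(\lambda^*)+\rho(p)\big]
&\le\langle\nabla\Omega(p)-\nabla\Omega(w),\lambda^*-p\rangle\\
&=D(\lambda^*,w)-D(\lambda^*,p)-D(p,w).
\end{aligned}
$$

We have $\hat f(u)=\hat f(z-aJ^\top p_i)-aJJ^\top s_i$. Also $\|s_i\|_G\le n^{-8}$ and $\|\lambda^*-p\|_G\le4$. Thus (12) gives

$$
|\langle c_i-aHs_i-\hat f(u),\lambda^*-p\rangle|\le4an^{-4}+2n^{-10}\le n^{-2}.
$$

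Consequently,

$$
b\hat{\mathcal L}(u,\lambda^*)-b\hat{\mathcal L}(u,p)\le D(\lambda^*,w)-D(\lambda^*,p)-D(p,w)+b/n^2. \tag{14}
$$

**The gradient step.** Since $z^+=z-bg$ and $b\le a$,

$$
\begin{aligned}
b\hat{\mathcal L}(u,p)-b\hat{\mathcal L}(\theta^*,p)
&=b\langle g,z-\theta^*\rangle-ab\|g\|^2\\
&\le\tfrac12\|z-\theta^*\|^2-\tfrac12\|z^+-\theta^*\|^2-\tfrac{ab}2\|g\|^2.
\end{aligned}\tag{15}
$$

**The gain from convexity.** A convex, $1$-smooth function satisfies [4, Theorem 2.1.5]

$$
\hat f_t(\theta^*)\le f_t(\theta^*)-\tfrac12\|\nabla f_t(y)-\nabla f_t(\theta^*)\|^2.
$$

Average with weights $p$ and use $\mathcal L(\theta^*,p)\le F(\theta^*)$. This gives

$$
b\hat{\mathcal L}(\theta^*,p)\le-\tfrac b2E. \tag{16}
$$

**Averaging.** The function $\phi$ is convex and $1$-smooth, and its linearization at $y$ is $\hat{\mathcal L}(\cdot,\lambda^*)$. Put $\tilde\theta=(A\theta+\bar au)/(A+\bar a)$, so that $\tilde\theta-y=-\bar aag/(A+\bar a)$. Smoothness, convexity and $\ell\bar a^2=A+\bar a$ give

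$$
(A+\bar a)\phi(\tilde\theta)\le A\phi(\theta)+\bar a\hat{\mathcal L}(u,\lambda^*)+\frac{a^2}{2\ell}\|g\|^2.
$$

Moreover,

$$
(A+b)\theta^+=(1-b/\bar a)A\,\theta+(b/\bar a)(A+\bar a)\,\tilde\theta,
$$

where the two coefficients are nonnegative and sum to $A+b$. Convexity and $a\le\ell\bar a$ yield

$$
(A+b)\phi(\theta^+)\le A\phi(\theta)+b\hat{\mathcal L}(u,\lambda^*)+\tfrac{ab}2\|g\|^2. \tag{17}
$$

Adding (14)–(17) proves (5). The values of $b$ sum to $A\le n^2$. By (8) and induction, after any number of iterations,

$$
V+\sum\big(D(p,w)+\tfrac b2E\big)\le8\ell+5\le9\ell .
$$

All terms on the left are nonnegative. This maintains the hypothesis $V\le9\ell$ and proves (6). ∎

### B.4 Proof of Proposition 4.3

By (7), $\gamma G\preceq H_*\preceq nG$. For $H=nG$, the $r$ eigenvalues of $H^{-1}H_*$ lie in $[n^{-7},1]$. Hence $\Psi\le7r\ell$ initially.

Consider an update. Here $b=a$, and the witness satisfies $\|v\|_W\le2a$. Put $h=\|v\|_H^2\le1$, $h_*=\|v\|_{H_*}^2$, and

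$$
\nu=\big(\|(J(y)-J(\theta^*))^\top v\|^2+\gamma\|v\|_G^2\big)^{1/2}.
$$

Cauchy–Schwarz and (10), followed by (9), (11) and $\|y-\theta^*\|\le n$, give

$$
\begin{aligned}
\nu^2&\le4a^2\Big(\sum_t(w_t+\gamma)\|\nabla f_t(y)-\nabla f_t(\theta^*)\|^2+\gamma\Big)\\
&\le8a^2E+4a^2\gamma(2Tn^2+1)\ \le\ 80\sqrt\kappa\,bE+12/n.
\end{aligned}\tag{18}
$$

The triangle inequality gives $\big|\sqrt{h_*}-\|J(y)^\top v\|\big|\le\nu$. There are two cases.

- If $\sigma=1$, then $\|J(y)^\top v\|^2\ge h+\frac18$. So $h_*\ge\big(\sqrt{h+1/8}-\nu\big)_+^2\ge h+\frac18-3\nu$.
- If $\sigma=-1$, then $\|J(y)^\top v\|^2\le h-\frac18$. So $h_*\le h-\frac18+2\nu+\nu^2$.

Since $3\nu\le\frac1{16}+36\nu^2$, both cases give $\sigma(h_*-h)\ge\frac1{16}-37\nu^2$.

By the matrix determinant lemma and $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, the rank-one update changes $\Psi$ by

$$
-\frac{\sigma h_*}{32}-\log\Big(1-\frac{\sigma h}{32}\Big)
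\le-\frac{\sigma(h_*-h)}{32}+2^{-10}\le-2^{-10}+2\nu^2 .
$$

By (18) and $24/n\le2^{-11}$, this is at most $-2^{-11}+160\sqrt\kappa\,bE$.

It remains to check the eigenvalue clipping. The potential is invariant under a simultaneous congruence of $H$ and $H_*$. So we may assume $G=I$ and $H=\operatorname{diag}(h_j)$. Up to a constant, $\Psi=\sum_j\big((H_*)_{jj}/h_j+\log h_j\big)$. Each summand is nondecreasing for $h_j\ge n\ge(H_*)_{jj}$. Clipping therefore cannot increase $\Psi$. ∎

### B.5 Proof of Theorem 3.1

Every iteration of a stage has one of three types.

1. **$\xi>0$.** Complementary slackness gives $D(p,w)=1/(40r)$. By (6), there are at most $360r\ell$ such iterations.
2. **$\xi=0$ and $a=\bar a$.** Then $\sqrt A$ increases by at least $\bar a/(2\sqrt{A+\bar a})=1/(2\sqrt\ell)$. There are at most $1+17\sqrt\kappa\,\ell$ such iterations.
3. **$\xi=0$ and $a<\bar a$.** Then $H$ is updated. By Proposition 4.3, (6) and $\Psi\ge0$, there are at most $2^{11}(7r+2880\sqrt\kappa)\ell$ such iterations.

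The stage therefore ends after $O((r+\sqrt\kappa)\ell)$ iterations. By Proposition 4.1, it uses $O((r+\sqrt\kappa)\ell^3)$ passes, including those for $G$. At termination $A\ge72\kappa\ell$, so

$$
\|\theta-\theta^*\|^2\le2\kappa V/A\le\tfrac14 .
$$

Each stage thus halves $R$. The columns of $G$ are computed one at a time, and every later operation involves $O(1)$ vectors in $\mathbb R^d$. ∎

### B.6 Proof of Theorem 3.2

Let $X$ be an $m\times m$ matrix of independent standard Gaussians, and let $e$ be a fixed unit vector. We use three standard estimates:

- $\Pr(\sigma_{\min}(X)\le t)\le\sqrt m\,t$ [16];
- $\mathbb E\|X\|\le2\sqrt m$;
- $\Pr(|\langle u,e\rangle|\le t)\le\sqrt m\,t$ for a uniformly random unit vector $u$.

**Lemma B.1.** *If an algorithm makes at most $m-2$ adaptive products with $X$ or $X^\top$ and outputs $x$, then $\Pr(\|Xx-e\|\le\delta)\le3m\delta$.*

*Proof.* Fix the algorithm's random seed. Append the query $Xx$. After each product $Xv$, also reveal $X^\top(Xv)$. Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors multiplied by $X$ and by $X^\top$, respectively. Then $X\mathcal V\subseteq\mathcal U$ and $k=m-\dim\mathcal U\ge1$.

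The transcript consists of adaptive linear measurements of a Gaussian matrix. Conditionally on it, the block $\Pi_{\mathcal U^\perp}X\Pi_{\mathcal V^\perp}$ is standard Gaussian and the rest of $X$ is determined. Here $\Pi$ denotes orthogonal projection.

The space $Z=\ker(\Pi_{\mathcal U}X)$ is determined by the transcript. For $v\in Z$,

$$
Xv=\Pi_{\mathcal U^\perp}X\Pi_{\mathcal V^\perp}v.
$$

Since $X$ is almost surely invertible, both $Z$ and $\Pi_{\mathcal V^\perp}Z$ have dimension $k$. As $\|v\|\ge\|\Pi_{\mathcal V^\perp}v\|$, it follows that $\sigma_{\min}(X)$ is at most the least singular value of a conditionally standard Gaussian $k\times k$ matrix. That value is at most the distance from the first column to the span of the others, which is distributed as $|\mathcal N(0,1)|$. Hence, for $0<t\le1$,

$$
\Pr(\sigma_{\min}(X)\le t\mid\text{transcript})\ge t/3.
$$

The event $\mathcal E_M=\{\|Xx-e\|\le\delta,\ \|x\|\le M\}$ is determined by the transcript. If it holds and $\sigma_{\min}(X)\le t$, then the corresponding left singular vector $u$ satisfies $|\langle u,e\rangle|\le\delta+tM$. By rotation invariance, $u$ is uniform up to sign and independent of $\sigma_{\min}(X)$. Therefore

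$$
\Pr(\mathcal E_M)\,t/3\le mt(\delta+tM).
$$

Divide by $t$, let $t\to0$, and then let $M\to\infty$. ∎

With probability at least $4/5$,

$$
\sigma_{\min}(X)\ge1/(10\sqrt m)\quad\text{and}\quad\|X\|\le20\sqrt m. \tag{19}
$$

We construct tasks on $\mathbb R^m$ for which a pass costs two products. On the event (19), they will satisfy Assumption 2.1 and $\|X\theta^*-e\|\le\epsilon$.

**Case $m=\lfloor\sqrt\kappa/200\rfloor$.** Let every task equal $\frac12\|X\theta-e\|^2$. Its Hessian has eigenvalues in $[1/(100m),400m]$, whose endpoints have ratio at most $\kappa$. Also $X\theta^*=e$.

**Case $m=r-1$.** Choose $\lambda^\circ$ in the relative interior of $\Lambda$. Let the columns of $U\in\mathbb R^{T\times m}$ be an orthonormal basis of $\operatorname{span}(\Lambda-\lambda^\circ)$. The set $U^\top(\Lambda-\lambda^\circ)$ contains a ball of some radius $c>0$ about the origin. Define

$$
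f(\theta)=\tfrac12\|\theta\|^2\mathbf 1+C\,(U-\mathbf 1\lambda^{\circ\top}U)(X\theta-e).
$$

Every task is $1$-smooth and $1$-strongly convex, so we may take $\mu=1$ and $L=\kappa$. We have

$$
F(\theta)\ge Cc\|X\theta-e\|-\max\rho,\qquad F(X^{-1}e)\le50m-\min\rho.
$$

A sufficiently large $C$, chosen independently of $X$, therefore forces $\|X\theta^*-e\|\le\epsilon$.

In both cases $\|\theta^*\|\le20\sqrt m$, so take $\theta_0=0$ and $R=20\sqrt m$. With probability at least $\frac23\cdot\frac45>\frac12$, the algorithm's output satisfies $\|X\hat\theta-e\|\le401m\epsilon$. If $2Q\le m-2$, Lemma B.1 bounds this probability by $1203m^2\epsilon<\frac12$. Hence $2Q\ge m-1$. ∎

### B.7 Proofs of Corollaries 3.3 and 3.4

For Corollary 3.3, intersect $\Lambda$ with $\{\sum_t\lambda_tL_t\le L\}$. This preserves the saddle point. Define the $L$-smooth tasks $\tilde f_t=(L/L_t)f_t$ and $\tilde f_{T+1}=0$. Map each weight vector to

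$$
\tilde\lambda_t=\lambda_tL_t/L,\qquad\tilde\lambda_{T+1}=1-\sum_{t\le T}\tilde\lambda_t,
$$

and transfer $\rho$ along this injective affine map. The Lagrangian is unchanged. The new family lies in $\Delta_{T+1}$ and has rank at most $\dim\Lambda+1$. One original pass simulates one new pass, so Theorem 3.1 applies. ∎

For Corollary 3.4, add $\frac{\epsilon}{2R^2}\|\theta-\theta_0\|^2$ to every task. Comparison with a minimizer of $F$ shows that the new minimizer $\theta_\epsilon$ satisfies $\|\theta_\epsilon-\theta_0\|\le R$ and $F(\theta_\epsilon)\le\min F+\epsilon/2$. Apply Theorem 3.1 with $\kappa=1+LR^2/\epsilon$ and relative accuracy

$$
\min\Big\{\frac12,\ \frac{\epsilon}{2R(G_0+2LR)}\Big\}.
$$

The function $F$ is $(G_0+2LR)$-Lipschitz within distance $2R$ of $\theta_0$. Hence $F(\hat\theta)\le F(\theta_\epsilon)+\epsilon/2$. ∎

## C Limitation

The results concern convex losses with exact values and gradients. They do not cover minibatch noise or nonconvex networks, and we report no experiments. The constants are not optimized. The programs (3) are assumed to be solved exactly. They involve neither the data nor the model dimension, but for a general family $\Lambda$ the barrier may be expensive to evaluate. For the simplex used in [1], it is the explicit logarithmic barrier.
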